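# One Agent's Estimates Reveal the Cost Functions in Gradient-Tracking for Multi-Cluster Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study what a competitor can learn when a multi-cluster game is solved by gradient-tracking over directed graphs. No cost function is ever transmitted. Nevertheless, the estimates of any one agent in one run determine all derivatives of all agents' marginal costs at the Nash Equilibrium. Analytic marginal costs are determined everywhere. This holds on every strongly connected architecture, for almost all weights, small step-sizes, initial estimates and quadratic perturbations of the game. For costs that are merely smooth, the architecture can protect the equilibrium value of a marginal cost, and we give an exact graph criterion for this. A leader-follower architecture hides these values, while a fully leaderless one exposes them. Finally, we show that finitely many estimates of one factory determine all production cost coefficients of a Cournot game, except for the fixed costs.

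## I. Introduction

In a multi-cluster game, agents cooperate inside their clusters while the clusters compete. The agents may be factories that belong to rival companies, or generators in rival microgrids. Their costs are then business secrets, and some of their communication partners are competitors.

Meng and Li [1] solve such games with a leader-follower architecture. Zimmermann, Tatarenko, Willert and Adamy [2] adapt the push-pull method [3] to directed, leaderless architectures, in which any agent may talk to other clusters. They name the privacy of the cost functions as a benefit, but do not analyze it. We ask which part of the costs really stays private, and whether leaders make a difference.

Leakage is known when an adversary sees enough to calculate gradients round by round. Gade and Vaidya [4] fit polynomials to the gradients of three fully connected agents. Gade, Winnicki and Bose [5] recover the costs in a five-player Cournot game, where the adversary can calculate the estimates of all players. In [6], all states and trackers are observed. The works [7] and [8] recover an agent's gradient at the optimum when the adversary controls all of its neighbors.

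Less is known about distant agents. El Mrini, Cyffers and Bellet [9] reconstruct their gradients under the assumption that each gradient is a constant plus noise. In [10], a rank test is given for inputs that vary freely. For one agent's estimates, such a test cannot recover all gradients, because each round brings more unknown gradient entries than observed numbers. To our knowledge, no earlier result determines the cost functions of all agents from the state of one agent on a general graph.

In this paper, we use the fact that the gradients are values of fixed smooth functions. Our contributions are the following: 1) We prove that the estimates of any single agent generically determine all derivatives of all marginal costs at the equilibrium, and all analytic marginal costs globally. With one cluster, this is also a result on the push-pull method. 2) We characterize the agents whose equilibrium marginal costs are exposed to the rival clusters when the costs are merely smooth. 3) We obtain a finite-time statement for the Cournot game of [2].

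We borrow three general ideas. Multiplicatively independent eigenvalues are used to obtain Zariski dense orbits in [11]. Systems with equal outputs are compared through a state transformation in [12]. States are recovered from consecutive outputs in [13]. The main new step is Lemma 3, which shows that the two communication layers separate the contributions of the agents in every Taylor order.

## II. Notation and Graphs

There are $n\ge2$ agents, divided into clusters $\mathcal A_1,\dots,\mathcal A_H$ of sizes $n_h$, where $H\geq1$. The decision vector is $x=(x^1,\dots,x^H)\in\mathbb R^q$ with $x^h\in\mathbb R^{q_h}$. The letter $c$ denotes one of its $q$ coordinates. Unit vectors are written $e_i$, and $E^h\in\mathbb R^{n\times n_h}$ has the columns $e_i$, $i\in\mathcal A_h$.

For $\lambda\in\mathbb C^N$ and $\gamma\in\mathbb Z^N$, we put $\lambda^\gamma=\prod_j\lambda_j^{\gamma_j}$. Nonzero numbers $\lambda_j$ are *multiplicatively independent* if $\lambda^\gamma\ne1$ for all $\gamma\neq0$. "Almost all" refers to Lebesgue measure. We often use that the real zeros of a nonzero polynomial form a null set.

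An edge $(j,i)$ of a directed graph is a channel from agent $j$ to agent $i$. The graph $\mathcal G$ connects all agents, and $\mathcal G^h$ connects the agents of cluster $h$.

## III. Preliminaries

### A. Communication

**Assumption 1.** The graphs $\mathcal G$ and $\mathcal G^h$ are strongly connected. The matrix $R$ is row-stochastic, and $R_{ij}>0$ exactly if $i=j$ or $(j,i)$ is an edge of $\mathcal G$. The matrices $C^h$ are column-stochastic and belong to $\mathcal G^h$ in the same way.

The *weights* are the positive off-diagonal entries of these matrices. Let $u^TR=u^T$ and $C^hv^h=v^h$ be the positive eigenvectors with sum one, and let $\eta_h=u^TE^hv^h>0$.

Let $\mathcal S^h$ be the space of pairs $(\xi,w)\in\mathbb R^n\times\mathbb R^{n_h}$ with $\mathbf 1^Tw=0$. Its dimension is $N_h=n+n_h-1$. We define

$$J_0^h=\begin{bmatrix}R&-RE^h\\0&C^h\end{bmatrix}:\mathcal S^h\to\mathcal S^h,\qquad B^h=\begin{bmatrix}-RE^h\\C^h-I\end{bmatrix}:\mathbb R^{n_h}\to\mathcal S^h .$$

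The eigenvalues of $J_0^h$ are those of $R$ and those of $C^h$ other than $1$. The $\xi$-part of $(zI-J_0^h)^{-1}B^h$ equals $-T^h(z)$, where

$$T^h(z)=(zI-R)^{-1}RE^h\,(z-1)(zI-C^h)^{-1}=\frac{P^h(z)}{\chi^h(z)}. \tag{1}$$

Here $\chi^h(z)=\det(zI-J_0^h)$ and $P^h(z)=\operatorname{adj}(zI-R)\,RE^h\operatorname{adj}(zI-C^h)$. For an eigenvalue $\rho$ of $R$ and $i\in\mathcal A_h$, let $\beta_i(\rho)$ be the residue of $T^h_{ii}$ at $\rho$. In particular, $\beta_i(1)=\eta_h$.

**Definition 1.** The network is *regular* if the following holds for all $h$.

- (R1) The eigenvalues of $J_0^h$ are simple and nonzero, and $(C^h)^{-1}$ has no zero on its diagonal.
- (R2) Every entry of $T^h$ has a pole at every eigenvalue of $J_0^h$.
- (R3) The $n\times n_h$ matrix $[\beta_i(\rho)]$ has rank $n_h$.

**Proposition 1.** *For any graphs as in Assumption 1, almost all weights give a regular network.*

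The proof is in Appendix A. From now on, the network is regular.

Let $r_\rho$ be a right eigenvector of $R$, with $r_1=\mathbf 1$. Then $(r_\rho,0)$ is an eigenvector of $J_0^h$. Let $\ell^h_\rho$ be the left eigenvector of $J_0^h$ with $\ell_\rho^h(r_\rho,0)=1$. Taking residues in (1) gives

$$\beta_i(\rho)=-r_{\rho,i}\,\ell^h_\rho B^he_i. \tag{2}$$

### B. Linearization

We use the following theorem of Sternberg [14].

**Lemma 1.** *Let $\Phi$ be a $C^\infty$ map with $\Phi(0)=0$. Suppose that the eigenvalues of $J=D\Phi(0)$ satisfy $0<|\lambda_j|<1$, and that $\lambda_j\neq\lambda^\gamma$ for all nonnegative integer vectors $\gamma$ with $|\gamma|\ge2$. Then there is a local $C^\infty$ diffeomorphism $\Xi$ with $\Xi(0)=0$ and $\Phi\circ\Xi=\Xi\circ J$ near $0$.*

## IV. Multi-cluster games and privacy

### A. Problem formulation

Agent $i\in\mathcal A_h$ has the cost $f_i:\mathbb R^q\to\mathbb R$, and cluster $h$ minimizes $\sum_{i\in\mathcal A_h}f_i$ over $x^h$. We call $g_i=\nabla_{x^h}f_i$ the *marginal cost* of agent $i$. The game mapping $M$ has the blocks $M^h=\sum_{i\in\mathcal A_h}g_i$. We fix constants $\mu,L>0$.

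**Assumption 2.** All $f_i$ are $C^\infty$, all $g_i$ are $L$-Lipschitz on $\mathbb R^q$, and $M$ is strongly monotone with constant $\mu$.

We call such a game *admissible*. Its unique Nash Equilibrium $x^*$ is the zero of $M$. Convexity of the individual costs is not needed.

The observer is an arbitrary agent $o$ who follows the algorithm. It knows the weights, the step-size and the constants $\mu,L$, and it records only its own estimates. A quantity is *determined* if it is the same for all admissible games and runs that produce this record. The algorithm uses $f_i$ only through $g_i$, so at most the marginal costs can be determined.

### B. Algorithm

Agent $i\in\mathcal A_h$ keeps an estimate $x_i\in\mathbb R^q$ and a tracker $y_i\in\mathbb R^{q_h}$. Let $\hat y_i\in\mathbb R^q$ be $y_i$ padded with zeros outside block $h$. The algorithm of [2] is

$$\begin{aligned}
m_i(k)&=x_i(k)-\alpha\hat y_i(k),\qquad x_i(k+1)=\sum_{j=1}^nR_{ij}m_j(k),\\
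y_i(k+1)&=\sum_{j\in\mathcal A_h}C^h_{ij}y_j(k)+g_i(x_i(k+1))-g_i(x_i(k)).
\end{aligned}\tag{3}$$

Only the messages $m_i$ cross cluster boundaries. A *run* is a solution of (3) for which $\sum_{i\in\mathcal A_h}\big(y_i(0)-g_i(x_i(0))\big)=0$ in every cluster. It is *standard* if $y_i(0)=g_i(x_i(0))$ for all $i$, as in [2].

We introduce

$$\xi_i=x_i-x^*,\qquad w_i=\alpha\big(y_i-g_i(x_i)+g_i(x^*)\big),\qquad \varphi_i(\xi_i)=\alpha\big(g_i(x^*+\xi_i)-g_i(x^*)\big).$$

Then $\alpha y_i=w_i+\varphi_i(\xi_i)$, and the $w_i$ sum to zero in every cluster. For a coordinate $c$ of cluster $h$, we collect the $c$-th entries of all $\xi_i$ and of the $w_i$, $i\in\mathcal A_h$, in a vector $s_c\in\mathcal S^h$. The state $s=(s_c)_c$ lies in a space $\mathcal S$ of dimension $N=\sum_hq_hN_h$.

Let $J_0$ and $B$ be block diagonal, with the blocks $J_0^h$ and $B^h$ for every coordinate of cluster $h$. Substitution in (3) gives

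$$s(k+1)=\Phi(s(k)),\qquad \Phi(s)=J_0s+B\varphi(s), \tag{4}$$

where $\varphi(s)$ stacks the values $\varphi_i(\xi_i)$. We write $J=D\Phi(0)$ and $Os=\xi_o$.

By (R1) and (R2), every eigenvector of $J_0^h$ has a nonzero entry $\xi_o$. Hence $(J_0,O)$ is observable. We fix a left inverse $U$ of the map $s\mapsto(OJ_0^ks)_{k=0}^{N-1}$ and put

$$\Theta(s)=U\big(O\Phi^k(s)\big)_{k=0}^{N-1}.$$

Finally, $\sigma$ denotes half the smallest modulus of an eigenvalue of $J_0$.

### C. Identifiability

We first collect what a small step-size provides.

**Lemma 2.** *There is $\alpha_0>0$, depending only on the network, $\mu$ and $L$, such that the following holds for $0<\alpha<\alpha_0$ and all admissible games.*

1. *$\Phi$ and $\Theta$ are $C^\infty$ diffeomorphisms of $\mathcal S$ that fix $0$. Both maps and their inverses are Lipschitz.*
2. *All orbits of $\Phi$ converge to $0$ geometrically, and all eigenvalues of $J$ satisfy $\sigma<|\lambda_j|<1$.*

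*Proof.* Let $K$ denote constants that depend only on the network, $\mu$ and $L$. The maps $\Phi-J_0$ and $\Theta-\mathrm{id}$ are $K\alpha$-Lipschitz, and $J_0$ is invertible. For small $\alpha$, this gives part 1 and the bound $|\lambda_j|>\sigma$.

Put $p_c=\ell_1^hs_c$ and split $s_c=p_c(\mathbf 1,0)+s_c'$. The remainder $s'$ lies in an invariant subspace of $J_0$ on which $\|J_0s'\|\le\varrho\|s'\|$, for a suitable norm and some $\varrho<1$. By (2),

$$p^h(k+1)=p^h(k)-\eta_h\sum_{i\in\mathcal A_h}\varphi_i(\xi_i(k)),\qquad \|\xi_i-p\|\le K\|s'\|.$$

Let $\|p\|_\eta^2=\sum_h\|p^h\|^2/\eta_h$ and $a=\frac\mu2\min_h\eta_h$. Strong monotonicity gives

$$\big\|p-\alpha\big(\eta_hM^h(x^*+p)\big)_h\big\|_\eta^2\le(1-4a\alpha+K\alpha^2)\|p\|^2_\eta .$$

For small $\alpha$, one step therefore satisfies

$$\|p^+\|_\eta\le(1-a\alpha)\|p\|_\eta+K\alpha\|s'\|,\qquad \|s'^+\|\le(\varrho+K\alpha)\|s'\|+K\alpha\|p\|_\eta .$$

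Hence the norm $\|p\|_\eta+\frac{2K\alpha}{1-\varrho}\|s'\|$ shrinks by the factor $1-a\alpha/2$ in every step. Letting $s\to0$ shows that $J$ contracts this norm as well. ∎

To compare two games, we consider the linear system

$$\psi(Js)-\tilde J\psi(s)=B\delta(s),\qquad O\psi(s)=0\qquad\text{for all }s\in\mathcal S. \tag{5}$$

Its unknowns are homogeneous polynomial maps $\psi:\mathcal S\to\mathcal S$ and $\delta_i:\mathbb R^q\to\mathbb R^{q_h}$ of a common degree $d\geq1$. The vector $\delta(s)$ stacks the values $\delta_i(\xi_i)$. A nonzero solution describes a change $\delta$ of the marginal costs that a change of coordinates conceals from the observer.

**Lemma 3.** *For $J=\tilde J=J_0$ and every $d\ge1$, system (5) has only the zero solution.*

*Proof.* Let $a,b\in\mathbb R^q$, and let $\rho$ be an eigenvalue of $R$. Let $s_1$ be the state with $\xi_i=a$ for all $i$ and $w=0$. Let $s_\rho$ be the complex state with $\xi_i=r_{\rho,i}b$ and $w=0$. Then $J_0s_1=s_1$ and $J_0s_\rho=\rho s_\rho$.

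Differentiating (5) at $s_1$ in the direction $s_\rho$ gives

$$(\rho I-J_0)D\psi(s_1)s_\rho=B\big(r_{\rho,i}\,D\delta_i(a)b\big)_i .$$

We apply $\ell_\rho^h$ to each block of cluster $h$. The left side vanishes, and (2) yields

$$\sum_{i\in\mathcal A_h}\beta_i(\rho)\,D\delta_i(a)b=0 .$$

This holds for all $\rho$, so (R3) gives $D\delta_i(a)b=0$ for every $i$. Since $a$ and $b$ are arbitrary, $\delta=0$.

Now $\psi\circ J_0=J_0\psi$, and thus $OJ_0^k\psi(s)=O\psi(J_0^ks)=0$ for all $k$. Observability gives $\psi=0$. ∎

Injectivity is an open condition, and $\|J-J_0\|\le K\alpha$. We may therefore decrease $\alpha_0$ so that, for $d=1$, system (5) has only the zero solution for the Jacobians $J,\tilde J$ of *any* two admissible games. We assume $\alpha<\alpha_0$ from now on.

**Definition 2.** A run of an admissible game is *generic* if the following holds for every $d\ge1$.

- (G1) System (5) with $\tilde J=J$ has only the zero solution.
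- (G2) If a $C^\infty$ function $f$ on $\mathcal S$ satisfies $f(s(k))=O(\sigma^{dk})$, then its Taylor polynomial of degree $d$ at $0$ vanishes.

To justify this name, we start from any game that is admissible with a Lipschitz constant $L_0<L$. We assign each coordinate $c$ to an arbitrary agent $i(c)$ of its cluster and consider the perturbed costs

$$f_i(x)+\theta_i^Tx^h+\frac12\sum_{c:\,i(c)=i}t_cx_c^2,\qquad \theta_i\in\mathbb R^{q_h},\quad 0<t_c<L-L_0. \tag{6}$$

All these games are admissible.

**Proposition 2.** *For almost all $(\alpha,t,\theta,x(0))$, the standard run of the game (6) is generic.*

The proof is in Appendix C. We can now state the main result. The second game and its run need not be generic.

**Theorem 1.** *Let $x(k)$ be a generic run of an admissible game. Let $\tilde x(k)$ be any run of any admissible game, with the same network and step-size. Let $o$ be any agent.*

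1. *If $\tilde x_o(k)-x_o(k)=O(\sigma^{dk})$ for some $d\geq1$, then both games have the same Nash Equilibrium $x^*$, and*
$$D^j\tilde g_i(x^*)=D^jg_i(x^*)\qquad\text{for all agents } i \text{ and } 1\le j\le d .$$
*In particular, all derivatives agree if $\tilde x_o(k)=x_o(k)$ for all large $k$.*
2. *Suppose that both runs are standard, that the marginal costs of both games are real-analytic, and that $\tilde x_o(k)=x_o(k)$ for all large $k$. Then $\tilde g_i=g_i$ on $\mathbb R^q$ and $\tilde x_i(0)=x_i(0)$ for all agents $i$.*

*Proof.* Part 1): Both runs converge to their equilibria, so these coincide. Hence $O\tilde s(k)-Os(k)=O(\sigma^{dk})$. The vector $\Theta(s(k))$ is a fixed linear function of $N$ consecutive outputs, so

$$\tilde\Theta(\tilde s(k))-\Theta(s(k))=O(\sigma^{dk}).$$

With $\Psi=\tilde\Theta^{-1}\circ\Theta$, Lemma 2 gives $\tilde s(k)=\Psi(s(k))+O(\sigma^{dk})$. Therefore, the smooth maps $\Psi\circ\Phi-\tilde\Phi\circ\Psi$ and $O\Psi-O$ are $O(\sigma^{dk})$ along the orbit $s(k)$. By (G2),

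$$\Psi\circ\Phi=\tilde\Phi\circ\Psi\quad\text{and}\quad O\Psi=O\qquad\text{up to Taylor order }d. \tag{7}$$

We show by induction on $j\le d$ that $\Psi-\mathrm{id}$ and all $\tilde\varphi_i-\varphi_i$ vanish up to order $j$. These maps vanish at $0$. Let $\psi$ and $\delta_i$ be their homogeneous terms of degree $j$.

For $j=1$, equation (7) reads $(I+\psi)J=\tilde J(I+\psi)$ and $O\psi=0$. Since $\tilde J-J=B\delta$, this is (5). By the choice of $\alpha_0$, we get $\psi=0$ and $\delta=0$.

For $j\ge2$, the induction hypothesis gives, up to terms of order $j+1$,

$$\Psi(\Phi(s))=\Phi(s)+\psi(Js),\qquad\tilde\Phi(\Psi(s))=\Phi(s)+J\psi(s)+B\delta(s).$$

Thus (7) gives (5) with $\tilde J=J$, and (G1) yields $\psi=0$ and $\delta=0$. Since $D^j\varphi_i(0)=\alpha D^jg_i(x^*)$, part 1 follows.

Part 2): By part 1 and analyticity, $\tilde\varphi_i=\varphi_i$ on $\mathbb R^q$. Hence $\tilde\Phi=\Phi$ and $\tilde\Theta=\Theta$, so $\tilde s(k)=s(k)$ for large $k$. As $\Phi$ is injective, $\tilde s(0)=s(0)$. A standard run has $w_i(0)=\alpha g_i(x^*)$. Therefore, $\tilde g_i(x^*)=g_i(x^*)$, and so $\tilde g_i=g_i$. ∎

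**Remark 1.** Part 1 uses only the tail of the record. Suppose that the agents mask finitely many rounds and then continue with a run of (3). If the state after masking has a density on $\mathcal S$, then Lemmas 5 and 6 show that this run is again generic, with probability one and for almost all parameters in (6). Such masking may hide gradient values, which is the aim in [7], but it does not hide Hessians or higher derivatives.

**Remark 2.** Some condition on the weights is necessary. If a symmetry of the clusters and weights fixes $o$ and exchanges two agents of one cluster, then permuting costs and initial estimates accordingly leaves the record unchanged.

### D. What a leader can hide

For smooth costs, Theorem 1 leaves one Taylor coefficient open, namely $g_i(x^*)$. We now give the rivals more information and decide when this value is determined.

Let $H\geq2$, and fix a cluster $h$ with $n_h\geq2$. Its *boundary* $\mathcal B$ consists of its agents that have an out-neighbor in another cluster. The *view* of the rivals consists of the costs of all agents outside $\mathcal A_h$, all initial estimates, and all messages $m_j(k)$ with $j\in\mathcal B$. We put

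$$R^{hh}=(E^h)^TRE^h,\qquad W=(I-C^h)(I-R^{hh}),\qquad \mathcal N_i=\{j\in\mathcal A_h: W_{ij}\ne0\}.$$

**Theorem 2.** *Consider standard runs of admissible games, and let $i\in\mathcal A_h$.*

1. *If $\mathcal N_i\subseteq\mathcal B$, then the view determines $g_i(x^*)$.*
2. *Let $\mathcal N_i\not\subseteq\mathcal B$, and let the game be admissible with constants $\mu'>\mu$ and $L'<L$. Suppose that, for every $l\in\mathcal A_h$, the points $x_l(0)$ and $x_l(1)$ differ from each other, from $x^*$ and from all later $x_l(k)$. Then another admissible game has the same view and equilibrium, but a different value $g_i(x^*)$. Its Hessians can be chosen uniformly as close to the original ones as desired.*
3. *For almost all weights, $\mathcal N_i$ consists of the agents $j\in\mathcal A_h$ that reach $i$ by at most one edge of $\mathcal G$ inside $\mathcal A_h$, followed by at most one edge of $\mathcal G^h$.*

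*Proof.* Let $X(k)$, $Y(k)$, $Z(k)$ and $G(k)$ be the $n_h\times q_h$ matrices with the rows $x_l^h(k)$, $y_l(k)$, $m_l^h(k)$ and $g_l(x_l(k))$, $l\in\mathcal A_h$. Then $Z=X-\alpha Y$. The tracker update with its standard initialization is equivalent to

$$G(k)=Y(k)+(I-C^h)\sum_{k'<k}Y(k'). \tag{8}$$

Part 1): Take two runs with the same view, and denote their differences by $\Delta$. All agents outside $\mathcal A_h$ behave identically in both runs. Hence the equilibria agree, $\Delta X(0)=0$, and $\Delta X(k+1)=R^{hh}\Delta Z(k)$.

The sequences $\Delta X$, $\Delta Y$ and $\Delta Z$ decay geometrically. Summation gives $\alpha\sum_k\Delta Y(k)=-(I-R^{hh})\sum_k\Delta Z(k)$. Letting $k\to\infty$ in (8), as is done in [7] and [8], we obtain

$$\alpha\,\Delta G(\infty)=-W\sum_k\Delta Z(k).$$

The rows of $\Delta Z(k)$ in $\mathcal B$ vanish. Thus row $i$ of $\Delta G(\infty)$ is zero.

Part 2): Choose $j\in\mathcal N_i\setminus\mathcal B$ and a small nonzero $a\in\mathbb R^{q_h}$. We change the run by

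$$\alpha\Delta Y(0)=-e_ja^T,\qquad \Delta X(1)=\alpha\Delta Y(1)=R^{hh}e_ja^T,$$

and leave all other estimates and trackers unchanged. Then $\Delta Z(0)=e_ja^T$ and $\Delta Z(k)=0$ for $k\geq1$. Since $j\notin\mathcal B$, the estimate update in (3) still holds and the view is the same.

Equation (8) prescribes changes $\Delta G(0)$ and $\Delta G(1)$ of size $O(\|a\|)$, and $\Delta G(k)=-We_ja^T/\alpha$ for all $k\ge2$. Let $\theta_l^T$ be row $l$ of this last matrix. Then $\sum_l\theta_l=0$ and $\theta_i\neq0$.

For each $l\in\mathcal A_h$, choose smooth functions $b_{l,0}$ and $b_{l,1}$ that equal one near $x_l(0)$ and $x_l(1)$, respectively. Their supports are chosen compact, disjoint, and away from $x^*$ and the later iterates. Put

$$\tilde f_l(x)=f_l(x)+\big(\theta_l+b_{l,0}(x)\theta_l'+b_{l,1}(x)\theta_l''\big)^Tx^h .$$

For small $a$, the changed point $\tilde x_l(1)$ lies in the neighborhood where $b_{l,1}=1$. We can therefore choose $\theta_l',\theta_l''=O(\|a\|)$ so that the prescribed gradients are attained at times $0$ and $1$. For $k\ge2$ they are attained by construction.

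The Hessians change by $O(\|a\|)$ uniformly, so the new game is admissible. Its equilibrium is $x^*$, and $\tilde g_i(x^*)=g_i(x^*)+\theta_i$.

Part 3): We have $W_{ij}=\sum_{l\in\mathcal A_h}(I-C^h)_{il}(I-R)_{lj}$. The term for $l$ is nonzero exactly if $j,l,i$ form a walk of the stated kind. Different $l$ involve different rows of $R$, so these terms cannot cancel as polynomials in the weights. ∎

By part 3, $\mathcal N_i$ has at least two elements for almost all weights. A leader-follower cluster has one boundary agent, so part 2 applies to all of its members. If every member talks to a rival, then part 1 applies to all of them. In both cases, Theorem 1 exposes all higher derivatives.

## V. Example

We return to the Cournot game of [2]. Factory $i$ produces $x_i$ units, the clusters are companies, and

$$f_i(x)=a_ix_i^2+b_ix_i+c_i-x_i\Big(P_c-\sum_jx_j\Big),$$

where the price constant $P_c$ is public. The Jacobian of $M$ is $2\operatorname{diag}(a)$ plus a positive semidefinite matrix. If all $a_i$ lie in a fixed interval $(a_-,a_+)$ with $0<a_-<a_+<\infty$, the games are therefore admissible with common constants.

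**Corollary 1.** *For almost all $(\alpha,a)$, every $b$ and almost all initial estimates, any $2N+1$ consecutive estimates of any one factory in a standard run determine all $a_i$ and $b_i$ among these Cournot games.*

*Proof.* Here $\Phi=J$ is linear. We apply Lemma 5 of Appendix B with $i(c)=c$ and $t_c=2(a_c-a_-)$. It gives (G1) and multiplicative independence for almost all $(\alpha,a)$.

By Lemma 6, (G2) holds if no left eigenvector of $J$ vanishes at $s(0)$. Suppose that a left eigenvector vanished on all states with $w=0$. As $J$ and $J_0$ agree on states with $\xi=0$, its eigenvalue would belong to some $C^h$. Part 3 of Lemma 5 excludes this. Each left eigenvector thus gives a nonconstant affine function of $x(0)$, and (G2) holds for almost all $x(0)$.

For a second Cournot game, $\tilde x_o(k)-x_o(k)$ satisfies the linear recurrence with the characteristic polynomial $(z-1)\det(zI-J)\det(zI-\tilde J)$. If $2N+1$ consecutive terms vanish, all later terms vanish. Part 2 of Theorem 1 now applies. ∎

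For the three companies with $4$, $3$ and $3$ factories in [2], we have $N=4\cdot13+3\cdot12+3\cdot12=124$. Under the conditions of the corollary, $249$ consecutive estimates are therefore sufficient.

## VI. Conclusion

We showed that gradient-tracking in multi-cluster games generically reveals all derivatives of the marginal costs at the equilibrium to every agent, and that it reveals analytic marginal costs completely. For smooth costs, leaders can protect the equilibrium values of the marginal costs, but none of their derivatives there.

These are uniqueness results for exact or exponentially accurate records and known weights. The reconstruction may be badly conditioned, and our bound $\alpha_0$ may be smaller than the largest step-size for which the algorithm converges. Error bounds for a fixed noise level and the case of secret weights remain open.

## Appendix

### A. Supporting lemma and proof of Proposition 1

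**Lemma 4.** *Let $K_0$ be an irreducible $m\times m$ matrix, $m\geq2$, with nonpositive off-diagonal entries and zero column sums. Let $a\in\mathbb R^m$ not be a multiple of $\mathbf 1$. For almost all positive diagonal matrices $D$, the matrix $K=K_0D$ has the following properties.*

1. *Its eigenvalues are simple, and its left and right eigenvectors have no zero entries.*
2. *Every right eigenvector $r$ of a nonzero eigenvalue satisfies $a^Tr\neq0$.*

*Proof.* The eigenvalue $0$ is covered by the Perron–Frobenius theorem. Let $\Pi(\omega)=\det(K_0+\operatorname{diag}\omega)$. This polynomial is affine in each variable, $\Pi(0)=0$, and $\partial_i\Pi(0)>0$ by the matrix-tree theorem.

The polynomial $\Pi$ is irreducible, which is a special case of a result in [15]. Indeed, in a factorization $\Pi=\Pi_1\Pi_2$, the factors involve disjoint variables. If $\Pi_1(0)=0$, then $\partial_i\Pi(0)=0$ for each variable of $\Pi_2$, so $\Pi_2$ is constant.

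Let $\mathcal V\subset\mathbb C^m$ be the zero set of $\Pi$. Let $b(\omega)$ be the first column of $\operatorname{adj}(K_0+\operatorname{diag}\omega)$. Since the column sums of $K_0$ vanish, $b(0)=\nabla\Pi(0)$. None of the following polynomials is a multiple of $\Pi$:

- $\partial_i\Pi$, because it is nonzero at $0$.
- $\sum_i\omega_i\partial_i\Pi$, because its term of degree $m$ is $m$ times that of $\Pi$, while its linear term equals that of $\Pi$.
- $\sum_ia_i\omega_ib_i(\omega)$, because its gradient at $0$ is not a multiple of $\nabla\Pi(0)$.

The set $\mathcal V'\subset\mathcal V$ on which one of them vanishes thus has dimension at most $m-2$.

A number $\kappa\neq0$ is an eigenvalue of $K$ exactly if $\omega=(-\kappa/D_{ii})_i$ lies in $\mathcal V$. The diagonals $(-\kappa/\omega_i)_i$ with $\omega\in\mathcal V'$ form a set of dimension at most $m-1$. They lie in a proper algebraic subset of $\mathbb C^m$, and we exclude them.

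For the remaining $D$, the derivative of $\kappa\mapsto\Pi\big((-\kappa/D_{ii})_i\big)$ at a nonzero eigenvalue is $\kappa^{-1}\sum_i\omega_i\partial_i\Pi\ne0$. Hence the eigenvalue is simple. The adjugate at $\omega$ has rank one and the nonzero diagonal entries $\partial_i\Pi$, so none of its entries vanishes. Its rows are left eigenvectors of $K$, and $(\omega_ib_i(\omega))_i$ is a right eigenvector. Both claims follow. ∎

*Proof of Proposition 1.* Conditions (R1) and (R2) say that certain polynomials in the weights do not vanish. These are the discriminant of $\chi^h$, the value $\chi^h(0)$, the diagonal entries of $\operatorname{adj}C^h$, and the resultants of $\chi^h$ with the entries of $P^h$. Given (R1), condition (R3) says that the remainders of the $P^h_{ii}$ modulo $\det(zI-R)$ are linearly independent. This is also a polynomial condition. It therefore suffices to find, for each $h$, one pair $(R,C^h)$ that satisfies (R1)–(R3).

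*Choice of $R$.* Consider the $n\times n$ matrix

$$\Omega(R)=\big[\big((I-R)^k\big)_{ii}\big]_{0\le k<n,\ 1\le i\le n}.$$

Its determinant is a nonzero polynomial in the weights. To see this, give distinct positive weights to the edges of a spanning out-tree and weight zero to all other edges. After reordering, $I-R$ is triangular with distinct diagonal entries, so $\Omega$ is a nonsingular Vandermonde matrix.

Fix a matrix $R_0$ as in Assumption 1 with $\det\Omega(R_0)\ne0$. Put $R=I-D(I-R_0)$ with $0<D_{ii}<1$. For almost all $D$, the matrices $R$ and $\Omega(R)$ are invertible. By Lemma 4, applied to $(I-R_0)^T$, we may also assume that $R$ has simple eigenvalues and eigenvectors without zero entries. Finally, $u$ is proportional to $D^{-1}u_0$, where $u_0$ belongs to $R_0$. So $u$ is not constant on $\mathcal A_h$ for almost all $D$, if $n_h\ge2$.

*Choice of $C^h$.* If $n_h=1$, put $K=0$. Otherwise, take $K$ from Lemma 4, with $K_0=I-C_0^h$ for some $C_0^h$ as in Assumption 1 and with $a=(E^h)^Tu$. Put $C^h=I-\varepsilon K$. For small $\varepsilon>0$, condition (R1) holds.

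Let $r_\rho u_\rho^T$ and $r'_\kappa u_\kappa'^T$ be the spectral projectors of $R$ and $K$. By (1), the residues of $T^h$ behave as follows when $\varepsilon\to0$.

- At $z=1$, the residue is $\eta_h\mathbf 1\mathbf 1^T$, independently of $\varepsilon$.
- At an eigenvalue $\rho\neq1$ of $R$, it tends to $\rho\,r_\rho u_\rho^TE^h$.
- At $z=1-\varepsilon\kappa$ with $\kappa\ne0$, it tends to $(u^TE^hr'_\kappa)\,\mathbf 1u_\kappa'^T$.

None of these matrices has a zero entry, so (R2) holds for small $\varepsilon$.

Let $b$ lie in the kernel of the limit of $[\beta_i(\rho)]$, and extend it by zero outside $\mathcal A_h$. Then $\sum_ib_i=0$ and $\sum_ib_ir_{\rho,i}u_{\rho,i}=0$ for all $\rho\ne1$. For $k\ge1$, we have $(I-R)^k=\sum_{\rho\neq1}(1-\rho)^kr_\rho u_\rho^T$. Hence $\Omega(R)b=0$, and so $b=0$. The limit has full rank, and (R3) holds for small $\varepsilon$. ∎

### B. Supporting lemmas for Proposition 2

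**Lemma 5.** *Fix matrices $A_i\in\mathbb R^{q_h\times q}$. Let $J(\alpha,t)$ be the Jacobian of (4) when $Dg_i(x^*)$ is obtained from $A_i$ by adding $t_c$ to the entry $(c,c)$ whenever $i(c)=i$. For almost all $(\alpha,t)$, the following holds.*

1. *Condition (G1) is satisfied for all $d$.*
2. *The eigenvalues of $J$ are multiplicatively independent.*
3. *No eigenvalue of $J$ is an eigenvalue of $J_0$.*

*Proof.* Put $\tau=\alpha t$. For $\alpha\ne0$, this change of variables preserves null sets. The matrix $J$ is affine in $(\alpha,\tau)$ and equals $J_0$ at the origin. It suffices to show that each of countably many failures implies the vanishing of a nonzero polynomial in $(\alpha,\tau)$.

Part 1): For each $d$, some maximal minor of system (5) is nonzero at the origin, by Lemma 3.

For the other parts, we set $\alpha=0$ and keep $\tau$ free. Then $J$ is block diagonal. By (1) and the matrix determinant lemma, block $c$ has the characteristic polynomial

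$$\chi^h(z)+\tau_cP^h_{ii}(z),\qquad i=i(c). \tag{9}$$

The polynomials $\chi^h$ and $P^h_{ii}$ are coprime by (R1) and (R2). The polynomial $P^h_{ii}$ has degree $N_h-1$, with leading coefficient $R_{ii}>0$. Moreover, $P_{ii}^h(0)=-\chi^h(0)\big((C^h)^{-1}\big)_{ii}\ne0$.

Part 3): By coprimality, (9) is a nonzero polynomial in $\tau_c$ for every fixed $z$. Hence $\det(zI-J)$ is a nonzero polynomial for each eigenvalue $z$ of $J_0$. The same holds for $z=0$, so the eigenvalues of $J$ are almost always nonzero.

Part 2): Write $0\neq\gamma\in\mathbb Z^N$ as the difference $\gamma^+-\gamma^-$ of its positive and negative parts. The product of $\lambda^{\gamma^+}-\lambda^{\gamma^-}$ over all orderings of the eigenvalues is symmetric in them. It is therefore a polynomial in $(\alpha,\tau)$. Suppose that it vanishes identically for $\alpha=0$.

Near $\tau=0$, the roots $\lambda_{c,j}(\tau_c)$ of (9) are holomorphic and nonzero. One factor of the product must then vanish identically. Varying only one $\tau_c$, we find a block $c$ and integers $\gamma_j$, not all zero, for which

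$$\prod_{j=1}^{N_h}\lambda_{c,j}(\tau_c)^{\gamma_j}\quad\text{is a nonzero constant.} \tag{10}$$

Let $\gamma_1\ne0$, say. The roots are the preimages of $\tau_c$ under the rational function $Q=-\chi^h/P^h_{ii}$ of degree $N_h$. We move $z$ along a path from $\lambda_{c,1}(0)$ to infinity. The path avoids the finitely many points at which $Q$ is infinite, equals $Q(0)$, or takes a critical value.

Along $\tau_c=Q(z)$, all roots continue analytically and stay distinct and nonzero. So (10) persists, and the first root is $z$. As $z\to\infty$, also $\tau_c\to\infty$, and the other $N_h-1$ roots tend to the zeros of $P^h_{ii}$. These zeros are nonzero. The product in (10) thus tends to zero or to infinity, which is a contradiction. ∎

**Lemma 6.** *Let the game be admissible, and let the eigenvalues of $J$ be multiplicatively independent. Then (G2) holds for almost all $s(0)\in\mathcal S$. If $\Phi$ is linear, it holds whenever no left eigenvector of $J$ vanishes at $s(0)$.*

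*Proof.* The eigenvalues are simple, and Lemma 1 applies by Lemma 2. Choose $\Xi$ on a neighborhood $\mathcal U$ of $0$ with $J\mathcal U\subseteq\mathcal U$. If $\Phi$ is linear, take $\Xi=\mathrm{id}$ and $\mathcal U=\mathcal S$. Every orbit satisfies $s(k_0+k)=\Xi(J^k\zeta)$ for some $k_0$ and some $\zeta\in\mathcal U$.

Let $\zeta_1,\dots,\zeta_N$ be the coordinates of $\zeta$ in a complex eigenbasis of $J$. Since $\Phi$ and $\Xi$ are diffeomorphisms, the initial states for which some $\zeta_j$ vanishes form a countable union of null sets. We exclude them.

Let $f(s(k))=O(\sigma^{dk})$, and let $f_\gamma$ be the Taylor coefficients of $f\circ\Xi$ in these coordinates. Choose $d'\geq d$ with $\max_j|\lambda_j|^{d'+1}\le\sigma^d$. Taylor's formula gives

$$\sum_{|\gamma|\le d'}f_\gamma\zeta^\gamma\,(\lambda^\gamma)^k=O(\sigma^{dk}).$$

The numbers $\lambda^\gamma$ are pairwise distinct. For a fixed $\gamma$, we apply the linear difference operator that annihilates all other terms. This gives $f_\gamma\zeta^\gamma(\lambda^\gamma)^k=O(\sigma^{dk})$.

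If $|\gamma|\le d$, then $|\lambda^\gamma|>\sigma^d$, and so $f_\gamma=0$. Thus $f\circ\Xi$, and with it $f$, vanishes up to order $d$. ∎

### C. Proof of Proposition 2

*Proof.* Let $g_i^t$ be the marginal costs of (6) for $\theta=0$. For given $(\alpha,t)$, we use $(x^*,s(0))\in\mathbb R^q\times\mathcal S$ as parameters instead of $(\theta,x(0))$. A standard run has $w_i(0)=\alpha\big(g_i^t(x^*)+\theta_i\big)$, so

$$\theta_i=w_i(0)/\alpha-g_i^t(x^*),\qquad x_i(0)=x^*+\xi_i(0).$$

This map is a smooth bijection. Indeed, the $w_i(0)$ sum to zero in every cluster exactly if $x^*$ is the equilibrium, and the equilibrium is unique. Hence it maps null sets to null sets.

The map $\Phi$ depends only on $(\alpha,t,x^*)$. For each $x^*$, Lemma 5 with $A_i=Dg_i(x^*)$ gives (G1) and multiplicative independence for almost all $(\alpha,t)$. For each such triple, Lemma 6 gives (G2) for almost all $s(0)$. Fubini's theorem concludes the proof, provided that the exceptional sets are measurable.

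The failure set of (G1) is a countable union of relatively closed sets. If (G2) fails for a smooth function, it also fails for a Taylor polynomial of sufficiently high degree, because the orbit converges geometrically. After scaling, there are then integers $d,d',K$ and a polynomial $f$ with the following properties:

- Its degree is at most $d'$, and its coefficients are bounded by $K$.
- Some coefficient of degree at most $d$ has modulus at least one.
- It satisfies $|f(s(k))|\le K\sigma^{dk}$ for all $k$.

For fixed $d,d',K$, the parameters that admit such an $f$ form a relatively closed set, by compactness. The failure set of (G2) is the countable union of these sets. ∎
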